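# How flow balance determines the gain of the necklace policy: a short proof for the two-hypothesis testing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that remembers only its last $m$ actions and rewards can store older evidence in the actions it chooses. Geiger, Eloy and Wyart (2021) built a policy of this kind from a chain of $n$ binary necklaces. Their main theorem states that its probability $q$ of playing the worse of two arms is at least $q^*=(1+\alpha^{m(1-n)})^{-1}$, where $\alpha<1$ is the likelihood ratio of one observation, and that $q$ tends to $q^*$ when exits from the necklaces become rare. Here we prove this theorem directly from the balance of probability flows. The limit follows in a few lines from one balance equation, with no auxiliary random walk and no hitting probabilities. A telescoping sum then gives the steady state exactly, and with it the inequality $q\ge q^*$ for all positive exit probabilities.

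## 1 Introduction

In a partially observable Markov decision process (POMDP), good decisions depend on the past, and an agent with a finite memory must choose what to keep. The two-armed bandit is the classical test case. Rules that see only the last few plays were introduced by Robbins (1956) and later improved (Isbell, 1959; Smith & Pyke, 1965; Samuels, 1968). When arbitrary transitions between memory states are allowed, the best achievable performance is known (Hellman & Cover, 1970; Cover & Hellman, 1970). Berg et al. (2024) survey the subject.

Geiger et al. (2021) showed that a window of $m$ plays, which they call a Memento memory, can be remarkably effective. Their necklace policy makes the remembered actions cycle, and the cycle in use records the agent's confidence. Their Theorem 4.3 gives the gain of this policy.

Their proof, the only one we know of, has four stages. It replaces the necklaces by the sites of a random walk, solves a gambler's ruin recursion for that walk, deduces the occupation of the two end sites, and evaluates a product of rates by counting letters along the chain. The replacement is justified informally, for rare exits. The inequality $q\geq q^*$ outside that regime is stated without a separate argument.

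Here we work with the steady state of the actual memory. The agent crosses the boundary between two consecutive necklaces equally often in both directions. One direction requires $m$ truthful observations and the other requires $m$ misleading ones. Each of the $n-1$ boundaries therefore contributes a factor $\alpha^m$ to the odds of error. Appendix A.2 makes this rigorous and replaces all four stages above. Appendix B supplies the argument for the inequality at arbitrary exit probabilities.

The tools are classical. Balancing flows across a cut, and turning a bound on stationary likelihood ratios into a bound on the error, are ideas used by Hellman & Cover (1970). Our telescoping sum is a stationary version of the overlap equations for patterns in coin tossing (Li, 1980; Guibas & Odlyzko, 1981). Everything we need is proved below.

## 2 The two-hypothesis testing problem

### 2.1 Arms and votes

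Fix $0<\mu<1$ and let $\alpha=(1-\mu)/(1+\mu)$. Two arms A and B return rewards $\pm1$. The better arm returns $+1$ with probability $(1+\mu)/2$, and the worse arm with probability $(1-\mu)/2$. The hypotheses $H_A$ (A is better) and $H_B$ (B is better) are equally likely.

**Definition 2.1 (Vote).** A play *votes for A* if it is A with reward $+1$, or B with reward $-1$. Otherwise it *votes for B*.

Whichever arm is chosen, the play votes for A with probability $a$ and for B with probability $b=1-a$, independently of the past. We have $b/a=\alpha$ under $H_A$, and changing the hypothesis exchanges $a$ and $b$.

### 2.2 Memory and performance

**Definition 2.2 (Memento memory).** The memory holds the last $m$ actions and rewards. Equivalently, it holds the *word* $w=w_1\cdots w_m\in\{\mathrm A,\mathrm B\}^m$ of these actions, oldest first, together with their $m$ votes.

Given a hypothesis, a policy defines a transition matrix $T$ on memory states. At each step, with probability $r>0$, the memory is instead reset to an initial distribution $p_0$. The steady state $p$ thus satisfies

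$$p=r\,p_0+(1-r)\,pT. \tag{1}$$

We write $p(w)$ for the probability that the word is $w$, and $p(C)$ for the probability that it lies in a set $C$. We write $p(w,\mathcal A)$ for the probability that the word is $w$ and all $m$ votes are for A, and define $p(w,\mathcal B)$ likewise.

**Definition 2.3 (Error).** Let $q_A$ be the steady-state probability under $H_A$ that the word ends in B, and $q_B$ the probability under $H_B$ that it ends in A. The probability of playing the worse arm is $q=(q_A+q_B)/2$.

## 3 Gain of the necklace policy

How much evidence can a cycle of actions hold? At each step the agent has two options. It can *rotate*, by repeating its oldest action, which turns $w$ into $\sigma w=w_2\cdots w_mw_1$. Or it can *switch*, by playing the other arm. A *necklace* is an orbit of $\sigma$. It has at most $m$ words, and $\sigma^m$ is the identity.

**Definition 3.1 (Necklace policy; Geiger et al., 2021).** Let $C_1=\{\mathrm A^m\},C_2,\dots,C_n=\{\mathrm B^m\}$ be distinct necklaces in Gray order, meaning that consecutive ones have representatives differing in one letter. For $i<n$, fix an exit word $u_i\in C_i$ from which a switch leads to $C_{i+1}$. For $i>1$, fix an exit word $v_i\in C_i$ from which a switch leads to $C_{i-1}$. Given $\epsilon_0,\epsilon_1\in(0,1]$, put $e_1=e_n=\epsilon_0$, and $e_i=\epsilon_1$ for $1<i<n$.

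(i) At $u_i$, if all $m$ votes are for B, the agent switches with probability $e_i$.

(ii) At $v_i$, if all $m$ votes are for A, the agent switches with probability $e_i$.

(iii) Otherwise the agent rotates.

Geiger et al. take a longest chain, of length $n=n(m)$. We allow any chain, any exit words, and any $p_0$ supported on the chain. Initial memories from which the chain is reached in bounded expected time could also be allowed: they add states of total mass $O(r)$, which affect neither proof.

We use two lemmas. The first one alone gives the limit.

**Lemma 3.1.** *For $1\le i<n$,*

$$\big|\,e_i\,p(u_i,\mathcal B)-e_{i+1}\,p(v_{i+1},\mathcal A)\,\big|\le r. \tag{2}$$

*Proof.* See Appendix A.1. ∎

When $r=0$, the two terms in (2) are equal. We call their common value the *flow* $J_i$, and set $J_0=J_n=0$. We also put $x=1/a$ and $y=1/b$.

**Lemma 3.2.** *Let $p$ be a steady state for $r=0$. For each $i$ there is a number $Z_i$ such that*

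$$p(w)=Z_i+c_wJ_{i-1}+c'_wJ_i\qquad(w\in C_i), \tag{3}$$

$$Z_i=P_i(y)J_i-Q_i(y)J_{i-1}\qquad(i<n), \tag{4}$$

$$Z_i=P_i(x)J_{i-1}-R_i(x)J_i\qquad(i>1). \tag{5}$$

*Here $c_w,c'_w\in\{0,1\}$. The polynomial $P_i$ has degree $m$, nonnegative coefficients and leading coefficient $1/e_i\ge1$. The polynomials $Q_i,R_i$ have degree less than $m$ and coefficients in $\{0,1\}$. None of $c,c',P_i,Q_i,R_i$ depends on the hypothesis.*

*Proof.* See Appendix B.1. ∎

**Theorem 3.3 (Theorem 4.3 of Geiger et al., 2021).** *Let*

$$q^*=\left(1+\alpha^{m(1-n)}\right)^{-1}.$$

*(a) The error $q$ of the necklace policy tends to $q^*$ when $r\ll\epsilon_0\ll\epsilon_1\ll1$, that is, whenever $r/\epsilon_0$, $\epsilon_0/\epsilon_1$ and $\epsilon_1$ all tend to $0$.*

*(b) For all $\epsilon_0,\epsilon_1\in(0,1]$, the limit of $q$ as $r\to0$ exists and is at least $q^*$.*

*Proof.* Part (a) is proved in Appendix A.2, and part (b) in Appendix B.2. ∎

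**Note.** No conjecture enters the theorem. The conjecture of Degni & Drisko (2007) serves only to evaluate $n(m)$. For prime $m$ it gives $n(m)=2+(2^m-2)/m$, so that $m(n-1)=2^m+m-2$. They checked it for $m\le37$, and Dzoba (2026) reports checks for $m=41,43,47$.

## 4 Conclusion

Table 1 compares the two proofs.

| Step | Geiger et al. (2021) | This paper |
|---|---|---|
| Process studied | approximating random walk | the memory itself |
| Exit rates | computed from letter counts | $a^m$ and $b^m$ for every necklace |
| Limit $q\to q^*$ | ruin recursion, end-site formula, product of rates | one balance equation, (2) |
| Bound $q\ge q^*$ for all $\epsilon_0,\epsilon_1$ | stated | deduced from (3)–(5) |

*Table 1: The steps of the two proofs.*

The exponent $m(n-1)$ counts $m$ votes at each of $n-1$ boundaries. The letters, periods and exit words of the necklaces have no effect on $q^*$. Our lower bound, like the original statement, concerns necklace policies only. Geiger et al. conjecture that no policy with a Memento memory does better, and it would be interesting to know whether flow balance can settle that question.

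# Appendices

## A Flow between necklaces

### A.1 Proof of Lemma 3.1

Let $E$ be the set of states whose word lies in $C_1\cup\dots\cup C_i$. Under $T$, the agent leaves $E$ only by switching at $u_i$ toward $C_{i+1}$, and enters it only by switching at $v_{i+1}$ toward $C_i$. The difference in (2) is therefore $p(E)-(pT)(E)$. By (1) this equals $r\,(p_0-pT)(E)$, which lies in $[-r,r]$. ∎

### A.2 Rare exits: proof of Theorem 3.3(a)

Fix either hypothesis. Implied constants depend only on $m$, $n$ and $\mu$. Put

$$\theta_i=e_i\,\frac{p(C_i)}{|C_i|},\qquad \theta=\sum_i\theta_i .$$

Eventually $\epsilon_0\le\epsilon_1$, so $\theta\ge\epsilon_0/m$ and $r=o(\theta)$. In the steady state, a given step is a switch or a reset with probability at most $m\theta+r=O(\theta)$.

Run the stationary chain for $m$ steps, drawing the $m$ new votes in advance, independently of the starting state. Outside an event of probability $O(\theta)$, all these steps are rotations, so the word travels around its necklace and returns to its starting value with the new votes. Hence, for $w\in C_i$ and $j\le m$,

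$$p(\sigma^jw)=p(w)+O(\theta),\qquad p(w,\mathcal A)=a^mp(w)+O(\theta),\qquad p(w,\mathcal B)=b^mp(w)+O(\theta).$$

The first estimate gives $p(w)=p(C_i)/|C_i|+O(\theta)$. Equation (2) then becomes

$$b^m\theta_i-a^m\theta_{i+1}=O(\epsilon_1\theta+r)=o(\theta).$$

Thus $\theta_i=(b/a)^{m(i-1)}\theta_1+o(\theta)$. Summing over $i$ shows that $\theta=O(\theta_1)=O(\epsilon_0)$. It follows that

$$\frac{p(\mathrm B^m)}{p(\mathrm A^m)}=\frac{\theta_n}{\theta_1}\to\Big(\frac ba\Big)^{m(n-1)},\qquad p(C_i)\le\frac{m\theta}{\epsilon_1}\to0\quad(1<i<n).$$

In the limit only the two end words carry mass, and the odds of the wrong one are $\alpha^{m(n-1)}$. So $q_A$ and $q_B$ both tend to $q^*$. ∎

## B Exact computation for the necklace policy

### B.1 Flow inside a necklace: proof of Lemma 3.2

Fix $i$ and write $u=u_i$, $v=v_i$. Let $g$ and $h$ be the words at which $C_i$ is entered from $C_{i-1}$ and from $C_{i+1}$. The flow $J_{i-1}$ enters at $g$ and leaves at $v$, while the flow $J_i$ enters at $h$ and leaves at $u$. Terms containing $J_0$ or $J_n$ are omitted, and $[\,\cdot\,]$ denotes an indicator.

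For $w\in C_i$, stationarity gives

$$p(\sigma w)-p(w)=J_{i-1}\big([\sigma w=g]-[w=v]\big)+J_i\big([\sigma w=h]-[w=u]\big).$$

Let $c$ be the indicator of the arc $g,\sigma g,\dots$ stopped just before it first reaches $\sigma v$; the arc is empty if $g=\sigma v$. Define $c'$ in the same way from $h$ and $\sigma u$. The two parentheses above equal $c_{\sigma w}-c_w$ and $c'_{\sigma w}-c'_w$. So $p(w)-c_wJ_{i-1}-c'_wJ_i$ is a constant $Z_i$ on $C_i$, which is (3). Note that $c_{\sigma v}=c'_{\sigma u}=0$.

Now let $i<n$. For $1\le j\le m$, let $F_j$ be the probability that the word is $\sigma^ju$ and the last $j$ votes are for B. The newest vote is independent of the word, and $\sigma^mu=u$, so

$$yF_1=p(\sigma u)=Z_i+c_{\sigma u}J_{i-1},\qquad F_m=J_i/e_i .$$

The last $j$ votes are all for B at every switch toward $C_n$, and at no switch toward $C_1$. Taking one more step therefore gives

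$$F_{j+1}=b\,\big(F_j-[\sigma^ju=u]\,J_i+[\sigma^{j+1}u=g]\,J_{i-1}\big)\qquad(1\le j<m).$$

Multiply by $y^{j+1}$ and sum over $j$. The terms $y^jF_j$ telescope, leaving (4) with

$$P_i(z)=\frac{z^m}{e_i}+\sum_{j=1}^{m-1}[\sigma^ju=u]\,z^j,\qquad Q_i(z)=c_{\sigma u}+\sum_{j=1}^{m-1}[\sigma^{j+1}u=g]\,z^j .$$

The mirror argument, with $v$, $h$ and votes for A, gives (5). It produces the same $P_i$, because $\sigma^j$ fixes either every word of $C_i$ or none. ∎

### B.2 Arbitrary exits: proof of Theorem 3.3(b)

By (1), every accumulation point of $p$ as $r\to0$ is a steady state for $r=0$. We work with such a state.

**Solving for the steady state.** For $1<i<n$, put

$$N_i=P_i(x)+Q_i(y),\qquad D_i=P_i(y)+R_i(x),\qquad \Delta_i=P_i(x)P_i(y)-R_i(x)Q_i(y).$$

Equating (4) and (5) gives $D_iJ_i=N_iJ_{i-1}$. Hence, for some $\lambda\ge0$,

$$J_i=\lambda\,N_2\cdots N_i\,D_{i+1}\cdots D_{n-1}\qquad(1\le i<n).$$

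Substituting back, we get $Z_1=P_1(y)J_1$, $Z_n=P_n(x)J_{n-1}$ and

$$Z_i=\lambda\,N_2\cdots N_{i-1}\,\Delta_i\,D_{i+1}\cdots D_{n-1}\qquad(1<i<n).$$

By (3), each $p(w)/\lambda$ is thus a sum of products of at most $n-1$ factors, taken from the $N_i$, $D_i$, $\Delta_i$, $P_1(y)$ and $P_n(x)$. Normalization determines $\lambda$ and forces $\lambda>0$. In particular the $p(w)$ are unique, so the limit of $q$ exists.

**Comparing the hypotheses.** Call a quantity *tame* if its values under $H_A$ and $H_B$ are nonnegative and each is at least $\alpha^m$ times the other. Sums of tame quantities are tame. Changing the hypothesis exchanges $x$ and $y$, so every monomial $x^jy^k$ with $0\le j,k\le m$ is tame. Hence $N_i$, $D_i$, $P_1(y)$ and $P_n(x)$ are tame.

For $\Delta_i$, let $S(z)=1+z+\dots+z^{m-1}$ and write

$$\Delta_i=\big(P_i(x)P_i(y)-S(x)S(y)\big)+\big(S(x)S(y)-R_i(x)Q_i(y)\big).$$

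The second term is a sum of tame monomials, because $Q_i$ and $R_i$ have degree less than $m$ and coefficients in $\{0,1\}$. The first term is the same under both hypotheses. It is also nonnegative, because $(x-1)(y-1)=1$ gives

$$S(x)S(y)=(x^m-1)(y^m-1)\le x^my^m\le P_i(x)P_i(y).$$

So $\Delta_i$ is tame. Consequently, each of the two values of $p(w)/\lambda$ is at least $\kappa=\alpha^{m(n-1)}$ times the other.

**Bounding the error.** We finish as in Hellman & Cover (1970). Let $\lambda_A,\lambda_B$ be the values of $\lambda$ under the two hypotheses. Summing over the words that end in B, and then over those that end in A, gives

$$\frac{q_A}{\lambda_A}\ge\kappa\,\frac{1-q_B}{\lambda_B},\qquad \frac{q_B}{\lambda_B}\ge\kappa\,\frac{1-q_A}{\lambda_A}.$$

Multiplying these, we get $q_Aq_B\ge\kappa^2(1-2q+q_Aq_B)$. Since $q_Aq_B\le q^2$,

$$\kappa^2(1-2q)\le(1-\kappa^2)\,q_Aq_B\le(1-\kappa^2)\,q^2 .$$

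This says that $\kappa^2(1-q)^2\le q^2$. Therefore $q\ge\kappa/(1+\kappa)=q^*$. ∎
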